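# Prudent Demand Response under General Price Distributions and Repeated Price Spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when price risk leads a risk-neutral flexible load to consume more in advance. The load has a quadratic action cost and symmetric superquadratic state costs. It starts at its reference state and faces zero prices until uncertainty begins. Chen and Xu proved precautionary consumption and skewness aversion in this model for one event with a two-point price. For one event with any finite-variance price of nonnegative mean, we give necessary and sufficient conditions for their conclusions to hold for every load. We then allow independent zero-mean prices with upward spikes at many stages. Precaution persists if the probability of at least one spike is at most $1/2$, and this constant is optimal. With state discount factor $A<1$ and a common price floor, it persists over every horizon if the spike probability per stage is at most $(1-A)/18$, and the order $1-A$ is optimal. Skewness aversion, in contrast, can fail with two identically distributed events.

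## 1. Introduction

Real-time tariffs expose batteries and thermal loads to occasional price spikes. A load that anticipates a spike may charge or precondition beforehand, so an announcement can move demand well before the event. Operators need to know the direction of this movement, although they rarely know each load's cost function.

Chen and Xu [1] showed that such preparation does not require a risk-averse objective. Their main result, Theorem 2, concerns a superquadratic state cost and one random price at stage $t+1$. The price distribution $\Lambda$ has two values and mean $\mu\ge0$, and its high value has probability at most $1/2$. A second distribution $\Gamma$ has the same mean and low value, but a higher and rarer spike. The optimal states then satisfy
$$x_\tau^\Gamma\ge x_\tau^\Lambda\ge x_\tau^\mu\ge0,\qquad \tau\le t,\tag{1}$$
where $x^\mu$ is the response to the sure price $\mu$. The middle inequality is *prudence* and the first is *skewness aversion*.

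Actual prices take many values, and spikes recur. The proof in [1] sets the value function after the event to zero and relies on the symmetry of the remaining cost. A second skewed price destroys that symmetry. We therefore ask: *which price distributions produce (1) for every load, and how much of (1) survives repeated spikes?*

### 1.1 Summary of contributions and implications

We keep the quadratic action cost, symmetric state costs, zero initial state and zero pre-event prices of [1]. The results are as follows.

- **Exact conditions for one event.** Theorem 1 characterizes prudence, and the whole chain (1), for finite-variance distributions with a common nonnegative mean. It orders actions as well as states and permits symmetric unimodal price noise after the event. Corollary 1 verifies the conditions for random spike heights with a log-concave survival function. A constant height recovers (1).
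- **Prudence under repeated spikes.** Theorem 2 gives three sufficient conditions for independent prices that may be random at every stage after $t$. For zero-mean prices, two of them can hold uniformly in the horizon, and one of these allows continuous distributions.
- **Limits of the extension.** Theorem 3 shows that the bound on total spike probability is exact and that the bound per stage has the right order. It also shows that skewness aversion can fail for two events.

For system operators, these conditions sign the advance response without an estimate of the state costs. For modelers, they show that a positive third moment of the price does not guarantee precaution.

Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 treat single and repeated events. Section 6 gives examples and Section 7 concludes. Full proofs are in the appendices.

## 2. Background and literature review

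### 2.1 Flexible resources under uncertainty

The closest work is [1]. We take from it the model and the idea of studying the concave map from price to optimal state. Its authors also argue informally that prudence extends to arbitrary skewed distributions, and they give density conditions for comparing expected costs. Theorem 1 identifies the notion of skewness for which the informal extension is valid.

Related studies connect uncertainty to storage bids [2] and to opportunity prices under superquadratic generation costs [3]. Yinjun-Wang and Udell [4] find that uncertainty can raise or lower bids depending on the state of charge. Shen, Ilic and Parsons [5] compute precautionary storage policies under uncertain demand. In risk-constrained linear-quadratic control, third moments shift the optimal policy [6]. To our knowledge, neither an exact condition for (1) nor an extension to repeated skewed prices was previously available.

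### 2.2 Prudence and comparisons of risk

Prudence as a motive for precautionary saving is due to Kimball [7]. The notion of skewness used below is also known. Eberl and Klar [8] show that it is equivalent to skewness in the expectile sense, and Dillenberger and Segal [9] use this kind of tail comparison in decision theory.

The multiplier in Theorem 1, and the separation argument behind it, follow the pattern of Gollier's central dominance [10]; see also Gollier and Kimball [11]. For repeated spikes we use a standard discrete maximum principle. The additional step is to prove that the optimal *state* inherits enough skewness from prices for that principle to apply.

## 3. Model and Preliminaries

Prices $\lambda_1,\dots,\lambda_T$ are independent and have finite variance. After observing $\lambda_\tau$, the load chooses its action $p_\tau$. It solves
$$\min\ \mathbb E\sum_{\tau=1}^T\Big[\lambda_\tau p_\tau+\frac a2p_\tau^2+C_\tau(x_\tau)\Big],\qquad x_\tau=Ax_{\tau-1}+p_\tau,\quad x_0=0,$$
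where $a>0$ and $0<A\le1$. Multiplying states, actions and the objective by $a$ leaves prices unchanged, so we set $a=1$. Throughout, $1\le t<T$ and $\lambda_1=\dots=\lambda_t=0$.

**Definition 1.** *Admissible costs.* Let $\mathcal S$ be the set of continuous, odd, nondecreasing functions on $\mathbb R$ that are convex on $[0,\infty)$. The state costs are admissible if $C_\tau(0)=0$ and $c_\tau:=C_\tau'\in\mathcal S$ for all $\tau$. We always assume this.

Write $\sigma_k(u)=(u-k)_+-(-u-k)_+$ for $k\ge0$. Every $f\in\mathcal S$ has the representation
$$f(u)=\int_{[0,\infty)}\sigma_k(u)\,\nu(dk),\qquad \nu([0,k])=f'(k+).\tag{2}$$
For fixed $u$ the integrand has one sign. Expectations therefore commute with this integral whenever the left side is integrable.

**Definition 2.** *Tail balance and right-skewness.* For a distribution $\Lambda$ with mean $\mu$, put
$$R_\Lambda(s,k)=\mathbb E_\Lambda\sigma_k(\lambda-s)=\mathbb E_\Lambda(\lambda-s-k)_+-\mathbb E_\Lambda(s-k-\lambda)_+ .$$
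We call $\Lambda$ right-skewed if $R_\Lambda(\mu,k)\ge0$ for all $k\ge0$. Symmetric distributions are included.

For two optimal schedules of the same load, $x'\succeq x$ means that $x'_\tau\ge x_\tau$ and $p'_\tau\ge p_\tau$ for all $\tau\le t$.

**Remark 1.** *Barriers and strict superquadraticity.* Symmetric logarithmic barriers and hard state limits are limits of admissible costs. The weak inequalities of Theorem 1, Corollary 1 and the zero-mean cases of Theorem 2 extend to them. Conversely, every counterexample can be given smooth costs with $C_\tau'''>0$ on $(0,\infty)$, as required in [1]. Lemma 3 proves both statements.

**Dynamic programming formulation.** With $V_T=0$, define
$$Q_{\tau-1}(x|\lambda)=\min_p\big[\lambda p+\tfrac12p^2+(C_\tau+V_\tau)(Ax+p)\big],\qquad V_{\tau-1}(x)=\mathbb E\,Q_{\tau-1}(x|\lambda_\tau),$$
and let $v_\tau=V_\tau'$. Theorem 2 of [1] is displayed as an ordering of expectations of $Q$. At a fixed state, that ordering follows from concavity of $Q$ in $\lambda$, whatever the cost. We work with the behavioral conclusion (1), which [1] states after the theorem and derives in its proof.

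## 4. Prudent demand with a single event

In this section the event price is $\lambda_{t+1}$. Any later prices are symmetric unimodal about zero, meaning mixtures of uniform distributions on intervals $[-r,r]$ with $r\ge0$. "For every load" means for all $t$, $T$, $A$, admissible costs, and later prices of this kind.

**Theorem 1.** *Exact conditions for prudence and skewness aversion.* Let $\Lambda$ and $\Gamma$ have finite variance and common mean $\mu\ge0$. Then $x^\mu\succeq0$ for every load, and:

(a) $x^\Lambda\succeq x^\mu$ for every load if and only if $\Lambda$ is right-skewed.

(b) $x^\Gamma\succeq x^\Lambda\succeq x^\mu$ for every load if and only if both distributions are right-skewed and the following holds. For each $s>0$ with $\sup_kR_\Lambda(s,k)>0$, there is a number $\theta(s)\ge1$ such that
$$R_\Gamma(s,k)\ge\theta(s)R_\Lambda(s,k)\qquad\text{for all }k\ge0.\tag{3}$$

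*Sketch of the proof.* The pre-event schedule is determined by $s=Ax_t$. This number solves $K(s)=\mathbb E\psi(\lambda-s)$, where $K$ is increasing and $\psi\in\mathcal S$. Representation (2) gives sufficiency. For necessity, we construct loads with a prescribed shape of $\psi$ and a prescribed root, then test combinations of two functions $\sigma_k$. Appendix A has the details.

Part (a) says that, beyond any given distance from the mean, the expected upward excess must be at least the expected downward excess. Part (b) compares tails around other centers $s$, because advance consumption shifts the price at which the load is indifferent. The next corollary gives a family for which (3) always holds.

**Corollary 1.** *Random spike heights.* Let $Y>0$ have a log-concave survival function, and let $\mu=\ell+\mathbb EY\ge0$. Let $\Lambda_w$ be the distribution of $\ell+B_wY/w$, where $B_w$ is Bernoulli with mean $w$ and independent of $Y$. If $0<w'<w\le1/2$, then every load satisfies
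$$x^{\Lambda_{w'}}\succeq x^{\Lambda_w}\succeq x^\mu\succeq0 .$$

The proof is in Appendix B. A constant $Y$ gives the two-point prices of [1]. Uniform and exponential heights are also covered, as are gamma and Weibull heights with shape at least one.

## 5. Prudent demand with repeated events

We now allow a spike at every stage after $t$:
$$\lambda_\tau=\mu_\tau-\gamma_\tau+\xi_\tau,\qquad \xi_\tau\ge0,\quad\gamma_\tau=\mathbb E\xi_\tau,\quad w_\tau=\mathbb P(\xi_\tau>0).$$
The $\xi_\tau$ are independent with finite variance. Let $x^\mu$ be the optimal schedule when each price is replaced by its mean $\mu_\tau$.

**Theorem 2.** *Prudence under repeated spikes.* Suppose that one of the following holds, with $\tau$ ranging over $t+1,\dots,T$.

(a) $\prod_\tau(1-w_\tau)\ge1/2$, and $x^\mu_\tau\le0$ for all $\tau$. The latter is automatic if $\mu_{t+1}\ge0$ and all later means are zero.

(b) $A<1$, and for all $\tau$ we have $\mu_\tau=0$, $\gamma_\tau=\gamma>0$ and $w_\tau\le(1-A)/18$.

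(c) For all $\tau$ we have $\mu_\tau=0$, $\gamma_\tau>0$ and
$$\mathbb E\min\{1,\delta_\tau/\gamma_\tau\}\le\tfrac12,\qquad\text{where }\delta_\tau=\sum_{j=t+1}^\tau A^{\tau-j}\xi_j .$$

Then $x\succeq x^\mu$, and $\mathbb Ex_\tau\ge x_\tau^\mu$ at every stage up to $T$.

If in addition all means are zero, $0<w_{t+1}<1/2$, and $c_{t+1}$ is strictly convex on $[0,\infty)$, then $x_\tau>0$ and $p_\tau>0$ for $1\le\tau\le t$.

*Sketch of the proof.* The expected state satisfies a second-order difference equation containing $\mathbb Ec_\tau(x_\tau)$. A maximum principle gives the conclusion once this term is controlled at stages with $\mathbb Ex_\tau<0$. Under (a), the state has an atom of mass at least $1/2$ at its largest value, which provides the control. Under (b) and (c), we show that it is sufficiently often near that value in relative terms. For (b), a barrier argument bounds the effect of old spikes uniformly over the costs. Appendix C has the details.

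Condition (a) replaces the bound $w\le1/2$ of [1] by the same bound on the probability of any spike. Condition (b) does not involve the horizon, so arbitrarily many spikes may be expected. Condition (c) needs no atom in the price distribution.

**Theorem 3.** *Sharpness and failure of skewness aversion.* Fix $t\ge1$, and consider zero-mean two-point prices at the stages after $t$.

(a) Let $A\in(0,1]$, and let $w_\tau\in(0,1/2)$ satisfy $\prod_\tau(1-w_\tau)<1/2$. Then $x_t<0$ for some spike heights and admissible costs.

(b) Let the prices be identically distributed with spike probability $w>0$, where $2(1-A)\le w\le1/8$. Then $x_t<0$ for some horizon and admissible costs.

(c) Let $T=t+2$, and let the two prices be identically distributed with low value $-1$. Suppose $0<w'<w\le1/2$ and $(1-w')^2<1-w$. For some $A$ and admissible costs, lowering the spike probability from $w$ to $w'$, with the mean kept at zero, strictly lowers $x_t$.

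*Sketch of the proof.* We use a small terminal cost with a narrow dead band. The advance response is then governed by $\mathbb P(S<0)-\mathbb P(S>0)$, where $S$ is the discounted sum of prices. Appendix D evaluates this quantity.

For $15/16\le A<1$, the best horizon-free bound on the spike probability thus lies between $(1-A)/18$ and $2(1-A)$. For $A=1$, no positive bound works. Part (c) applies however small $w$ is, so a load can be prudent without being skewness averse.

## 6. Case Study

### 6.1 A positive third moment is not enough

Take $t=1$, $T=2$, $A=1$, $c_1=0$ and $c_2=\sigma_1$. Let the price be $-2$, $1$ or $6$ with probabilities $0.4$, $0.56$ and $0.04$. Its mean is $0$ and its third moment is $6$.

Equation (7) below becomes $x_1=\frac12R_\Lambda(x_1,1)$. Since $R_\Lambda(s,1)=-0.2-s$ on $[-1,0]$, we obtain $x_1=-1/15$. The load reduces consumption before the event.

### 6.2 The multiplier is needed

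In Corollary 1, let $Y$ be exponential with mean one and let $\ell=-1$. For $0\le k\le s+1$,
$$R_{\Lambda_{w'}}(s,k)-R_{\Lambda_w}(s,k)=g(s+1+k)-g(s+1-k),\qquad g(z)=e^{-w'z}-e^{-wz}.$$
This is negative for $k=1$ and large $s$, while $R_{\Lambda_w}(s,s+1)>0$. Hence (3) fails with $\theta=1$, although the ordering holds for every load.

### 6.3 Many uncertain stages

Consider identically distributed zero-mean prices. Over 24 uncertain stages, Theorem 2(a) applies when $w\le1-2^{-1/24}\approx2.8\%$. If $A=0.82$, Theorem 2(b) applies over every horizon when $w\le1\%$.

Now let $\xi_\tau$ be lognormal with log-variance $\rho^2$, and let $A<1$. Since $\min\{1,\sum z_j\}\le\sum\sqrt{z_j}$ and $\mathbb E\sqrt{\xi_\tau/\gamma}=e^{-\rho^2/8}$, condition (c) holds over every horizon when $e^{-\rho^2/8}\le(1-\sqrt A)/2$. This covers continuous prices with large dispersion.

## 7. Discussion and Conclusion

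For a single event, tail balances decide exactly when every symmetric superquadratic load is prudent and skewness averse. With repeated events the two properties separate. Prudence survives under explicit conditions, whereas rarer and higher spikes may reduce preparation.

The necessity results use costs that vary by stage, as the model in [1] permits, and Theorem 1 also ranges over all lead times. Weaker conditions may suffice for a fixed lead time or time-invariant costs. We have not found the best constant in Theorem 2(b), or an exact condition for arbitrary sequences of distributions. Correlated prices and nonquadratic action costs are not covered.

## Appendix A. Proof of Theorem 1

*Overview of the proof.* Lemmas 1–4 collect facts used throughout the paper. Lemma 5 reduces the single-event problem to one equation and constructs the loads needed for necessity.

**Lemma 1.** *Optimality conditions.* Each $v_\tau$ is nondecreasing and 1-Lipschitz. So are
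$$\phi_\tau=(\mathrm{id}+c_\tau+v_\tau)^{-1}\quad\text{and}\quad\psi_\tau=\mathrm{id}-\phi_\tau,$$
and $\phi_\tau$ is strictly increasing. Let $\mathbb E_\tau$ denote expectation given prices up to $\tau$, and set $p_{T+1}=\lambda_{T+1}=0$. Then
$$x_\tau=\phi_\tau(Ax_{\tau-1}-\lambda_\tau),\qquad v_{\tau-1}(x)=A\,\mathbb E\psi_\tau(Ax-\lambda_\tau),\tag{4}$$
$$p_\tau+\lambda_\tau+c_\tau(x_\tau)=-v_\tau(x_\tau)=A\,\mathbb E_\tau[p_{\tau+1}+\lambda_{\tau+1}],\tag{5}$$
and all terms in (5) are integrable.

For $1\le\tau\le t$, both $p_\tau$ and $x_\tau$ are odd, continuous, strictly increasing functions of $s=Ax_t$. The same is true of $K(s):=(p_t+c_t(x_t))/A$. These functions depend only on $A,c_1,\dots,c_t$, and the optimal $s$ is the unique root of
$$AK(s)+v_t(s/A)=0.\tag{6}$$

*Proof.* Use backward induction from $v_T=0$. Completing the square gives
$$Q_{\tau-1}(x|\lambda)=W(Ax-\lambda)-\tfrac12\lambda^2,\qquad W(u)=\min_y\big[\tfrac12(y-u)^2+C_\tau(y)+V_\tau(y)\big].$$
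The minimizer is $\phi_\tau(u)$, and $W'=\psi_\tau=(c_\tau+v_\tau)\circ\phi_\tau$. The maps $\phi_\tau$ and $\psi_\tau$ are nondecreasing and sum to the identity, so both are 1-Lipschitz. Differentiating under the expectation proves (4) and continues the induction.

The identity $p_\tau+\lambda_\tau=-\psi_\tau(Ax_{\tau-1}-\lambda_\tau)$ gives (5). States and actions are Lipschitz functions of prices, so they are integrable, and by (5) so is $c_\tau(x_\tau)$.

For $\tau<t$, (5) reads $Ap_{\tau+1}=p_\tau+c_\tau(x_\tau)$. Starting from $x_1=p_1$, this makes each pre-event state and action an odd increasing bijection of $p_1\in\mathbb R$. Reparametrize by $s$. Equation (5) at stage $t$ is then (6), whose left side is strictly increasing. ∎

**Lemma 2.** *Symmetric averaging.* Let $f\in\mathcal S$, and let $U$ be integrable and symmetric unimodal about zero. If $f$ is Lipschitz or $U$ is bounded, then $x\mapsto\mathbb Ef(x-U)$ belongs to $\mathcal S$.

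*Proof.* Only convexity needs checking, and by mixing we may take $U$ uniform on $[-r,r]$ with $r>0$. The second derivative is then $[f'(x+r)-f'(|x-r|)]/(2r)$ almost everywhere. This is nonnegative for $x\ge0$. ∎

This is a form of Wintner's classical observation on convolutions of symmetric unimodal functions.

**Lemma 3.** *Stability.* If admissible marginal costs $c_\tau^m$ converge pointwise to $c_\tau$, the optimal states and actions converge in $L^1$. The limit may have a state bound $b$, with $c_\tau=\pm\infty$ beyond $\pm b$; convergence at $\pm b$ is not required. In particular, Remark 1 holds.

*Proof.* Formula (4) also holds with a state bound, with $\phi_\tau(u)$ defined as the minimizer in $W(u)$. In either case, $\phi_\tau(u)$ is the unique point at which $y+c_\tau(y)+v_\tau(y)-u$ changes sign.

If $v_\tau^m\to v_\tau$ pointwise, the strict signs on either side of this point persist for large $m$. Thus $\phi_\tau^m\to\phi_\tau$ pointwise. These maps are 1-Lipschitz, so dominated convergence in (4) gives $v_{\tau-1}^m\to v_{\tau-1}$. After this backward induction, a forward induction gives $L^1$ convergence.

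To approximate a barrier or hard limit, continue $c_\tau$ along tangents beyond $\pm(b-1/m)$ and add $m\sigma_b$. To approximate an admissible cost by smooth, strictly superquadratic ones, convolve $c_\tau$ with a smooth symmetric unimodal density on $[-1/m,1/m]$ and add $x^3/m$. Weak inequalities pass to limits, and strict violations persist under approximation. ∎

Write $\operatorname{clip}_k(u)=u-\sigma_k(u)=\max\{-k,\min\{u,k\}\}$.

**Lemma 4.** *Right-skewed variables.* Let $X$ have finite mean $\mu$.

(i) If $X$ is right-skewed, $s\le\mu$, $f\in\mathcal S$ and $f(X-s)$ is integrable, then $\mathbb Ef(X-s)\ge f(\mu-s)$.

(ii) If $X\ge\ell$ and $\mathbb P(X=\ell)\ge1/2$, then $X$ is right-skewed.

*Proof.* (i) By (2), take $f=\sigma_k$. If $k\ge\mu-s$, then $\mathbb E\sigma_k(X-s)\ge\mathbb E\sigma_k(X-\mu)\ge0=\sigma_k(\mu-s)$. If $k<\mu-s$, use $\sigma_k(u)\ge u-k$.

(ii) If $k\ge\mu-\ell$, then $\sigma_k(X-\mu)\ge0$. Otherwise $\operatorname{clip}_k(X-\mu)$ equals $-k$ with probability at least $1/2$ and never exceeds $k$. Hence $\mathbb E\sigma_k(X-\mu)=-\mathbb E\operatorname{clip}_k(X-\mu)\ge0$. ∎

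**Lemma 5.** *Reduction and realization.* In Section 4, the function $\psi=\psi_{t+1}$ belongs to $\mathcal S$ and does not depend on the event distribution. The number $s^\Lambda=Ax_t^\Lambda$ solves
$$K(s)=\mathbb E_\Lambda\psi(\lambda-s).\tag{7}$$
Consequently,
$$x^\Gamma\succeq x^\Lambda\iff\mathbb E_\Gamma\psi(\lambda-s^\Lambda)\ge\mathbb E_\Lambda\psi(\lambda-s^\Lambda).\tag{8}$$
Conversely, suppose $f\in\mathcal S$ is Lipschitz, $s>0$ and $\mathbb E_\Lambda f(\lambda-s)>0$. Then some load has $s^\Lambda=s$ and $\psi=\eta f$ with $\eta>0$.

*Proof.* If $v_\tau\in\mathcal S$, then $\phi_\tau$ is odd and is concave on $[0,\infty)$, so $\psi_\tau\in\mathcal S$. For $\tau\ge t+2$, Lemma 2 and (4) then give $v_{\tau-1}\in\mathcal S$. Backward induction yields $\psi\in\mathcal S$.

Equation (6) now becomes (7). Its left side is strictly increasing and its right side is nonincreasing. Together with Lemma 1, this proves (8).

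For the converse, take $A=1$, $T=t+1$ and $c_1=\dots=c_t=0$, so that $K(z)=z/t$. Put
$$\eta=\frac{s}{t\,\mathbb E_\Lambda f(\lambda-s)},$$
with $t$ so large that $\eta f$ has Lipschitz constant below one. Then $\mathrm{id}-\eta f$ is an odd, increasing, 1-Lipschitz bijection, concave on $[0,\infty)$. Therefore $c_T=(\mathrm{id}-\eta f)^{-1}-\mathrm{id}$ belongs to $\mathcal S$. This load has $\psi=\eta f$, and $s$ solves (7). ∎

*Proof of Theorem 1.* For the sure price $\mu$, comparing the two sides of (7) at $0$ and at $\mu$ gives $0\le s^\mu\le\mu$. In particular, $x^\mu\succeq0$.

*Part (a).* Sufficiency follows from (8) and Lemma 4(i) at $s=s^\mu$.

For necessity, suppose $R_\Lambda(\mu,k)<0$, which forces $k>0$. If $\mu=0$, take $T=t+1$ and $c_T=\sigma_k$. Then $\psi=\sigma_k/2$, and (7) gives $s^\Lambda<0=s^\mu$.

If $\mu>0$, choose $s\in(0,\mu)$ with $\mu-s<k$ and $R_\Lambda(s,k)<0$. For $f=\sigma_0+\sigma_k$,
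$$f(\mu-s)=\mu-s>0,\qquad\mathbb E_\Lambda f(\lambda-s)=\mu-s+R_\Lambda(s,k)<f(\mu-s).$$
Apply the converse in Lemma 5 to the sure price. By (8), the resulting load violates $x^\Lambda\succeq x^\mu$.

*Part (b), sufficiency.* By (a), $s=s^\Lambda\ge0$ and $s^\Gamma\ge0$. This settles the case $s=0$. If $s>0$, represent $\psi$ as in (2). Then
$$\int R_\Lambda(s,k)\,\nu(dk)=K(s)>0,$$
so (3) applies. Integrating it gives $\mathbb E_\Gamma\psi(\lambda-s)\ge\theta(s)K(s)\ge K(s)$. Now use (8).

*Part (b), necessity.* Both distributions are right-skewed by (a). Fix $s>0$, and put $r(k)=R_\Lambda(s,k)$ and $q(k)=R_\Gamma(s,k)$. Assume that $r$ is positive somewhere. By Lemma 5, every Lipschitz $f\in\mathcal S$ satisfies
$$\mathbb E_\Lambda f(\lambda-s)>0\ \Longrightarrow\ \mathbb E_\Gamma f(\lambda-s)\ge\mathbb E_\Lambda f(\lambda-s).\tag{9}$$
Taking $f=\sigma_k$ shows that $\theta:=\inf_{r(k)>0}q(k)/r(k)$ is at least one. This proves (3) wherever $r>0$.

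Now let $r(j)\le0<r(k)$. For $\beta>-r(j)/r(k)$, apply (9) to $\sigma_j+\beta\sigma_k$ to obtain $q(j)+\beta q(k)>0$. Letting $\beta$ decrease to $-r(j)/r(k)$ gives $q(j)\ge r(j)q(k)/r(k)$. Letting $q(k)/r(k)$ tend to $\theta$ gives $q(j)\ge\theta r(j)$. ∎

## Appendix B. Proof of Corollary 1

Both distributions are right-skewed by Lemma 4(ii). It remains to verify (3).

Fix $s$ and set $b=s-\ell$. Write $\bar F(y)=\mathbb P(Y>y)$ and $N(y)=\int_y^\infty\bar F$. For $\omega\in[w',w]$, let $\xi=B_\omega Y/\omega$ and $R_\omega=R_{\Lambda_\omega}(s,k)$.

The mean of $\xi$ does not depend on $\omega$, and $\mathbb E(\xi-z)_+=N(\omega z)$ for $z\ge0$. Hence $R_\omega$ is Lipschitz in $\omega$. With $u=(b+k)_+$ and $l=(b-k)_+$, almost everywhere
$$-\partial_\omega R_\omega=u\bar F(\omega u)-l\bar F(\omega l).\tag{10}$$
We show that this is at least $\eta(\omega)R_\omega$ for a measurable $\eta(\omega)\in\{0,2\}$ that does not depend on $k$. If $b\le0$, then $l=0$ and we take $\eta=0$. Otherwise put $y=\omega b>0$.

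*Case 1: $N(y)\le y\bar F(y)$.* Log-concavity makes $N/\bar F$ nonincreasing where $\bar F>0$. Thus $N(\omega u)\le\omega u\bar F(\omega u)$. Since $\omega\le1/2$ and $\mathbb P(\xi=0)\ge1/2$,
$$u\bar F(\omega u)\ge2\,\mathbb E(\xi-u)_+,\qquad l\bar F(\omega l)\le l\le2\,\mathbb E(l-\xi)_+ .$$
So (10) is at least $2R_\omega$, and we take $\eta=2$.

*Case 2: $N(y)>y\bar F(y)$.* We show that (10) is nonnegative and take $\eta=0$. This is clear for $k=0$ and for $k\ge b$. With $z=\omega k$, it remains to prove
$$(y+z)\bar F(y+z)\ge(y-z)\bar F(y-z),\qquad0<z<y.\tag{11}$$
We have $\bar F(y+z)>0$, since otherwise $N(y)\le z\bar F(y)$. Put $H=\log[\bar F(y)/\bar F(y+z)]$. If (11) fails, log-concavity gives
$$2H\ge\log\frac{\bar F(y-z)}{\bar F(y+z)}>\log\frac{y+z}{y-z}>\frac{2z}y .$$
A supporting line of $\log\bar F$ at $y+z$ has slope $-h$ with $h\ge H/z$. Therefore
$$\frac{N(y)}{\bar F(y)}\le\int_0^\infty\min\{1,e^{-H-h(r-z)}\}\,dr=z+\frac{1-H}h\le\max\Big\{z,\frac zH\Big\}<y .$$
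This contradicts the case assumption, so (11) holds.

It follows that $R_\omega\exp\int_{w'}^\omega\eta$ is nonincreasing in $\omega$. This is (3) with $\theta(s)=\exp\int_{w'}^w\eta\ge1$. ∎

## Appendix C. Proof of Theorem 2

*Overview of the proof.* Lemma 6 is the maximum principle. Lemma 7 compares the state with its path without spikes. We then combine the two by backward induction.

Define
$$(Lz)_\tau=(z_\tau-Az_{\tau-1})-A(z_{\tau+1}-Az_\tau),$$
omitting the second term at $\tau=T$. Write $\bar x_\tau=\mathbb Ex_\tau$, and set $\mu_\tau=0$ for $\tau\le t$ and for $\tau=T+1$. Taking expectations in (5) gives
$$(L\bar x)_\tau+\mathbb Ec_\tau(x_\tau)=A\mu_{\tau+1}-\mu_\tau.\tag{12}$$

**Lemma 6.** *Maximum principle.* Suppose $z_j\ge0$, and $(Lz)_\tau\ge0$ at every $\tau\in(j,T]$ with $z_\tau<0$. Then $z_\tau\ge0$ for $j\le\tau\le T$.

*Proof.* Put $m_\tau=\min\{z_\tau,0\}$, so that $m_j=0$. Summation by parts gives
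$$0\ge\sum_{\tau>j}m_\tau(Lz)_\tau=\sum_{\tau>j}(m_\tau-Am_{\tau-1})(z_\tau-Az_{\tau-1})\ge\sum_{\tau>j}(m_\tau-Am_{\tau-1})^2 .$$
The last step drops the nonnegative terms $-A[m_\tau(z_{\tau-1})_++m_{\tau-1}(z_\tau)_+]$. Hence $m=0$. ∎

For the next lemma, assume (b) or (c), and assume $v_\tau(0)\le0$ for all $\tau>t$. Then $\phi_\tau(0)\ge0$, and so
$$\phi_\tau(u)\ge\min\{u,0\},\qquad\phi_\tau(u)>0\ \text{ for }u>0.\tag{13}$$
Start the optimal policy at a deterministic state $x_t\ge0$. Define the path without spikes by $M_t=x_t$ and $M_\tau=\phi_\tau(AM_{\tau-1}+\gamma_\tau)$. By (13) and Lemma 1, for $\tau>t$,
$$M_\tau>0,\qquad0\le M_\tau-x_\tau\le\delta_\tau .$$

**Lemma 7.** *Relative shortfall.* In this setting, fix $n\in(t,T]$. Let $\Xi=1$ if $x_n<0$, and $\Xi=(M_n-x_n)/(2M_n)$ otherwise. Then $\mathbb E\,\Xi\le1/2$.

*Proof under (c).* Since $\Xi\le1$, it suffices to show that $\Xi\le\delta_n/\gamma_n$ when $\delta_n<\gamma_n$. Put $u^*=AM_{n-1}+\gamma_n$ and $u=Ax_{n-1}+\gamma_n-\xi_n$. Then $u\ge u^*-\delta_n>0$, so $0<x_n\le M_n$.

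Let $P=c_n(M_n)/M_n$. Convexity gives $c_n(x_n)\le Px_n$. Also $v_n(M_n)\le v_n(0)+M_n\le M_n$. Using $\phi_n^{-1}=\mathrm{id}+c_n+v_n$, we obtain
$$\delta_n\ge u^*-u\ge(1+P)(M_n-x_n),\qquad\gamma_n\le u^*\le(2+P)M_n .$$
Dividing proves the claim.

*Proof under (b).* Set $\epsilon=1-A$, $w=\epsilon/18$ and $r=\lceil1/\epsilon\rceil\le2/\epsilon$. Then
$$rw\le\tfrac19,\qquad A^{2r}\le e^{-2}<\tfrac17 .$$
If $n-t\le3r$, then $\Xi=0$ unless a spike has occurred, so $\mathbb E\,\Xi\le3rw\le1/3$.

Otherwise put $i=n-3r$, $j=n-r$ and $Z=\epsilon A^{2r}\delta_i/\gamma$. Since $\mathbb E\delta_i\le\gamma/\epsilon$, we have $\mathbb EZ\le1/7$. We will prove that
$$\Xi\le\tfrac76Z\quad\text{if no spike occurs in }(i,n].\tag{14}$$
This gives $\mathbb E\,\Xi\le3rw+\frac76\cdot\frac17\le\frac12$, as required. Since (14) is trivial when $Z\ge6/7$, fix a history with $Z<6/7$.

*Step 1: return to positive states.* Continue from $y_i=x_i$ without spikes, so that $y_\tau=\phi_\tau(Ay_{\tau-1}+\gamma)$ for $i<\tau\le T$. On the event in (14), $y_n=x_n$. From $y_i\ge-\delta_i$ and (13), induction on $m$ gives
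$$y_{i+m}\ge\min\{0,\ -A^m\delta_i+\gamma(1-A^m)/\epsilon\}.$$
At $m=2r$ the second entry is $\gamma(1-A^{2r}-Z)/\epsilon\ge0$. Hence $y_j\ge0$, and $y_\tau>0$ for $\tau>j$.

The gap $d=M-y$ satisfies $0\le d_\tau\le Ad_{\tau-1}$ for $\tau>i$. In particular, $d_j\le A^{2r}\delta_i=\gamma Z/\epsilon$.

*Step 2: linear inequalities for $y$ and $d$.* For $\tau<T$, define
$$J_\tau(x)=\mathbb E\big[\psi_{\tau+1}(Ax+\gamma)-\psi_{\tau+1}(Ax+\gamma-\xi_{\tau+1})\big]\ge0 .$$
For either path $z\in\{y,M\}$, we have $\psi_{\tau+1}(Az_\tau+\gamma)=Az_\tau+\gamma-z_{\tau+1}$. By (4),
$$v_\tau(z_\tau)=A(Az_\tau+\gamma-z_{\tau+1})-AJ_\tau(z_\tau).$$
Substitute this into $z_\tau+c_\tau(z_\tau)+v_\tau(z_\tau)=Az_{\tau-1}+\gamma$ to obtain
$$(Lz)_\tau+c_\tau(z_\tau)=\epsilon\gamma+AJ_\tau(z_\tau).\tag{15}$$
At $\tau=T$ the right side is $\gamma$.

The integrand defining $J_\tau$ vanishes unless $\xi_{\tau+1}>0$. Since $\psi_{\tau+1}$ is nondecreasing,
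$$J_\tau(M_\tau)-J_\tau(y_\tau)\le w\big[\psi_{\tau+1}(AM_\tau+\gamma)-\psi_{\tau+1}(Ay_\tau+\gamma)\big]=w(Ad_\tau-d_{\tau+1}).$$

For $\tau>j$, let $P_\tau=c_\tau(y_\tau)/y_\tau\ge0$ and $(\widetilde Lz)_\tau=(Lz)_\tau+P_\tau z_\tau$. Convexity gives $c_\tau(M_\tau)-c_\tau(y_\tau)\ge P_\tau d_\tau$. Thus (15) implies
$$(\widetilde Ly)_\tau\ge\epsilon\gamma,\qquad(\widetilde Ld)_\tau\le Aw(Ad_\tau-d_{\tau+1}),\tag{16}$$
where the last bound is replaced by $0$ at $\tau=T$.

*Step 3: a subsolution.* Put $\beta=1-w$ and $D_\tau=\beta^{\tau-j}d_\tau$. For $j<\tau<T$, (16) gives
$$\beta^{j-\tau}(\widetilde LD)_\tau=(\widetilde Ld)_\tau-\frac{Aw}\beta d_{\tau-1}+Awd_{\tau+1}\le Aw\Big(Ad_\tau-\frac{d_{\tau-1}}\beta\Big)\le0 .$$
At $T$, the same expression equals $(\widetilde Ld)_T-(Aw/\beta)d_{T-1}\le0$.

*Step 4: a barrier.* Let $\zeta_\tau=\frac12\epsilon\gamma(n-\tau)_+^2$. For $\tau<T$,
$$(L\zeta)_\tau=\epsilon^2\zeta_\tau-A(\zeta_{\tau+1}-2\zeta_\tau+\zeta_{\tau-1})\ge-\epsilon\gamma .$$
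Also $(L\zeta)_T=-A\zeta_{T-1}\ge-\epsilon\gamma$. Therefore $z=2Z(y+\zeta)-D$ satisfies $\widetilde Lz\ge0$ on $(j,T]$. Wherever $z_\tau<0$, this gives $(Lz)_\tau\ge-P_\tau z_\tau\ge0$.

Moreover $z_j\ge0$, because $2Z\zeta_j=Z\epsilon\gamma r^2\ge\gamma Z/\epsilon\ge d_j$. Lemma 6 gives $z_n\ge0$, that is,
$$\beta^rd_n\le2Zy_n\le2ZM_n .$$
Since $\beta^r\ge1-rw\ge8/9$, we conclude that $\Xi=d_n/(2M_n)\le\frac98Z$. This proves (14). ∎

*Proof of Theorem 2 under (a).* Let $z=\bar x-x^\mu$. Applying (12) to both schedules gives
$$(Lz)_\tau=c_\tau(x_\tau^\mu)-\mathbb Ec_\tau(x_\tau).$$
Suppose $z_\tau<0$. If $\tau\le t$, the state is deterministic, and monotonicity of $c_\tau$ gives $(Lz)_\tau\ge0$.

If $\tau>t$, then $\bar x_\tau<x_\tau^\mu\le0$. By (4), $x_\tau$ is nonincreasing in each spike. It therefore takes its largest value when no spike occurs, an event of probability at least $1/2$. Applying Lemma 4 to $-x_\tau$ with $s=0$ gives
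$$\mathbb Ec_\tau(x_\tau)\le c_\tau(\bar x_\tau)\le c_\tau(x_\tau^\mu).$$
Again $(Lz)_\tau\ge0$. Since $z_0=0$, Lemma 6 gives $z\ge0$, and Lemma 1 then orders the pre-event actions.

Finally, suppose $\mu_{t+1}\ge0$ and all later means vanish. Appendix A gives $Ax_t^\mu\le\mu_{t+1}$ and shows that the maps $\phi_\tau$ of the sure-price problem are odd for $\tau>t$. By (4), $x_\tau^\mu\le0$ for $\tau>t$.

*Under (b) or (c).* Here $x^\mu=0$. We prove the following for $j=T,T-1,\dots,t$:

> $v_j(0)\le0$, and the optimal policy started from any deterministic $x_j\ge0$ has $\bar x_\tau\ge0$ for all $\tau\ge j$.

The case $j=T$ is trivial. Conditions (b) and (c) remain true when $t$ is replaced by a later stage. It therefore suffices to carry out the induction step for $j=t$, assuming $v_\tau(0)\le0$ for all $\tau>t$.

Suppose $\bar x_n<0$ for some $n>t$. For $k\ge M_n$, we have $\sigma_k(x_n)\le0$. For $k\le M_n$, we have
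$$\operatorname{clip}_k(x_n)\ge k(1-2\Xi).$$
Indeed, this is immediate if $x_n<0$, and otherwise it reads $\min\{x_n,k\}\ge kx_n/M_n$. Lemma 7 now gives
$$\mathbb E\sigma_k(x_n)=\bar x_n-\mathbb E\operatorname{clip}_k(x_n)\le0 .$$
By (2), $\mathbb Ec_n(x_n)\le0$, and by (12), $(L\bar x)_n\ge0$. Lemma 6 yields $\bar x\ge0$. Taking $x_t=0$ in (4) gives $v_t(0)=-A\bar x_{t+1}\le0$, which completes the induction.

In the original problem, $v_t(0)\le0$ and (6) give $x_t\ge0$. Hence $x\succeq0$, and the statement just proved covers the later stages.

*Strictness.* Suppose the additional hypotheses hold but $x_t=0$. By Lemma 1, all pre-event states and actions vanish, so (5) gives $\bar x_{t+1}=0$.

The variable $x_{t+1}$ is nonconstant, and it takes its largest value $M>0$ with probability greater than $1/2$. Thus $\mathbb E\sigma_k(x_{t+1})=-\mathbb E\operatorname{clip}_k(x_{t+1})<0$ for $0<k\le M$. For all other $k$ it is nonpositive. Strict convexity gives the measure in (2) positive mass on $(0,M]$, so $\mathbb Ec_{t+1}(x_{t+1})<0$.

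By (12), $(L\bar x)_{t+1}>0$. But this quantity equals $-A\bar x_{t+2}\le0$, or $0$ if $T=t+1$. Hence $x_t>0$, and Lemma 1 makes all pre-event states and actions positive. ∎

## Appendix D. Proof of Theorem 3

Take $c_T=\eta\sigma_k$ and all other state costs zero. Iterating (5) gives
$$p_1=-A^{T-1}\eta\,\mathbb E\sigma_k(x_T).$$
At $\eta=0$ we have $x_T=-S$, where $S=\sum_{\tau>t}A^{T-\tau}\lambda_\tau$. Since $\mathbb ES=0$, we have $\mathbb E\sigma_k(S)=-\mathbb E\operatorname{clip}_k(S)$. Lemma 3 and bounded convergence give
$$\lim_{k\downarrow0}\lim_{\eta\downarrow0}\frac{p_1}{A^{T-1}\eta k}=\mathbb P(S<0)-\mathbb P(S>0).\tag{17}$$
By Lemma 1, $x_t$ is an odd, strictly increasing function of $p_1$ that does not depend on the prices. For (a) and (b), it therefore suffices to arrange $\mathbb P(S>0)>1/2$. Let $B_\tau$ indicate a spike at stage $\tau$.

*Part (a).* Choose a minimal set $I$ of stages with $\prod_I(1-w_\tau)<1/2$. It has at least two elements. We claim that $\sum_Iw_\tau<1$.

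This is clear if $|I|=2$. Suppose $|I|=m+1\ge3$ and the sum is at least one. Remove the smallest $w_\tau$. The other $m$ probabilities have average at least $1/(m+1)$. By the arithmetic–geometric mean inequality, the product of their complements is at most $(1+1/m)^{-m}<1/2$. This contradicts minimality.

Take $\xi_\tau=A^{\tau-T}B_\tau$ on $I$, and $\xi_\tau=\kappa A^{\tau-T}B_\tau$ elsewhere. Then
$$S=\sum_{\tau\in I}(B_\tau-w_\tau)+\kappa\sum_{\tau\notin I}(B_\tau-w_\tau).$$
For small $\kappa>0$, any spike in $I$ makes $S$ positive. This event has probability greater than $1/2$.

*Part (b).* Let $n$ be the least integer with $(1-w)^n<1/2$, and take $T=t+n$. Minimality gives $w(n-1)\le\log2$. Since $A\ge1-w/2\ge\sqrt{1-w}$, it also gives $A^{-(n-1)}\le\sqrt2$. By convexity of $j\mapsto A^{-j}$,
$$w\sum_{j=0}^{n-1}A^{-j}\le wn\,\frac{1+\sqrt2}2\le\Big(\log2+\frac18\Big)\frac{1+\sqrt2}2<1 .$$
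Multiplying by $A^{n-1}$ yields $w\sum_{j=0}^{n-1}A^j<A^{n-1}$. Now $S$ is a positive multiple of $\sum_{j=0}^{n-1}A^j(B_{T-j}-w)$, so any spike makes $S$ positive. This again has probability greater than $1/2$.

*Part (c).* The high prices are $\pi=(1-w)/w\ge1$ and $\pi'=(1-w')/w'>\pi$. Choose $A$ with $\pi<1/A<\pi'$. Then $S=A\lambda_{t+1}+\lambda_{t+2}$ is never zero.

Under $w$, the sum $S$ is negative exactly when the second stage has no spike, which has probability $1-w$. Under $w'$, it is negative exactly when neither stage has a spike, which has probability $(1-w')^2<1-w$.

The limit (17) is therefore strictly smaller under $w'$. Choosing $k$ and then $\eta$ small enough gives one load whose $p_1$, and hence $x_t$, is strictly smaller under $w'$. ∎
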